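\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\hG}{\widehat G}
\newcommand{\hb}{\widehat\beta}
\begin{document}

\title{Necessary and Sufficient First Stage Accuracy for Maximum Score Estimation under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurate a nonparametric first stage must be for the two-stage maximum score estimator of Chen, Lee and Sung (2014) to behave as if agents' expectations were known. The first stage may be any function of the sample, and only the orders of its error in the sup norm and in a H\"older norm are given. Under regularity and nondegeneracy conditions on the choice model, we obtain necessary and sufficient conditions for cube root convergence and for the oracle limit distribution. When cube root convergence fails, we find the exact worst-case rate. If the expectations have smoothness $s$ in $q$ variables, then all first stages with the optimal nonparametric rates give the oracle property if and only if $s>4q$. The lower bounds come from tuning the first stage to the observed choices, which can steer the estimated coefficient on expectations anywhere inside an ellipsoid. By contrast, if the excluded regressor has a bounded Lipschitz density given the other data, a first stage that does not use it needs only a mean absolute error of $o_p(N^{-1/3})$.
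\end{abstract}

\section{Introduction}

This paper studies how far the asymptotic theory of maximum score estimation with nonparametrically generated regressors can be improved. In the model of Ahn and Manski (1993), a binary choice depends on a difference $G(x)$ of conditional expectations, where $x\in R^q$. Chen, Lee and Sung (2014, henceforth CLS) insert an estimate $\hG$ into the maximum score criterion of Manski (1975, 1985). They allow any first stage whose error is $O_p(N^{-1/3})$ in a H\"older norm of order $\alpha>q$, and obtain the cube root rate. When the error is $o_p(N^{-1/3})$, they obtain the oracle property: the limit distribution is the one found by Kim and Pollard (1990) for known $G$.

These conditions look wasteful. They ask that derivatives of $\hG$ converge at the cube root rate. At the optimal rates of Stone (1982), this requires $G$ to have smoothness $s>4q$, although $s>q$ already gives a uniform error of $o_p(N^{-1/3})$. Moreover, CLS found in simulations that a second-order kernel, which their theory does not cover, performs very well, and they suggested that their result might not be sharp.

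We show that it is sharp among results based on the size of the first stage error. Suppose that this error is $O_p(\eps_N)$ in the sup norm and $O_p(L_N)$ in a H\"older norm of any given order. We give an explicit sequence $\rho_N$ such that the cube root rate holds for all such first stages if and only if $\rho_N=O(N^{-1/3})$, and the oracle property if and only if $\rho_N=o(N^{-1/3})$. When $N^{1/3}\rho_N\to\infty$, the worst-case rate is exactly $\rho_N$. This holds at every distribution satisfying Assumptions \ref{a1} and \ref{a2} below.

In particular, the condition of CLS cannot be relaxed to $\alpha=q$ without paying a factor $(\log N)^{3/2}$. The threshold $s>4q$ cannot be lowered either: a rate optimal first stage is guaranteed to be harmless only if it converges faster than $N^{-4/9}$. The second-order kernel works for a different reason, namely that it does not use the regressor that is excluded from $x$. Under a condition on the density of that regressor, we prove the oracle property for all such first stages with mean absolute error $o_p(N^{-1/3})$.

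From a methodological viewpoint, the paper belongs to the literature on two-step estimation with non-smooth criteria. Chen, Linton and Van Keilegom (2003) treat root-$N$ problems. Seo and Otsu (2018) and Delsol and Van Keilegom (2020) give general conditions that cover cube root problems with nuisance parameters. Gao and Xu (2020) study a different two-stage score, in which the first stage enters outside the indicator. The conditions in these papers are sufficient ones, and we are not aware of an earlier converse for the cube root problem. That an accurate but overfitted first stage can spoil a second stage is known: Chernozhukov et al.\ (2018, Section 1) give an example in a smooth root-$N$ problem. Here the mechanism is a narrow peak in the criterion, and the overfitting must respect a smoothness constraint.

Several ingredients are borrowed. The height of the peak is a local version of the discrepancy of sets with smooth boundaries, studied by Dudley (1982). For $\alpha=q$ we adapt arguments for the matching theorem of Leighton and Shor (1989), as presented by Talagrand (2014), with an interpolation step in the spirit of van Handel (2018). Conditioning as a substitute for sample splitting appears in Forrester et al.\ (2003).

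Section 2 describes the model. Section 3 states the upper and lower bounds, and Section 4 applies them to common first stage conditions. Section 5 treats first stages that do not use the excluded regressor. Section 6 concludes. The Appendices contain the proofs of the theorems.

\section{Maximum Score Estimation with an Arbitrary First Stage}

We observe $N$ independent copies of $(z,x,d,y)$, where $z=(z_1,\widetilde z)$, $z_1$ is scalar, $x\in R^q$ and $y\in R^p$. Let $G(x)\equiv E(y|x,d=1)-E(y|x,d=0)$, $v\equiv(\widetilde z,x)$ and $w\equiv(\widetilde z,G(x))\in R^m$. The choice is
\begin{equation}\label{model}
d=1\{z_1+w'\beta>\omega\},\qquad \mathrm{Med}(\omega|z,x)=0,
\end{equation}
where $\beta=(\beta_1,\beta_2)$ and $\beta_2$ multiplies $G(x)$. We take the sign of the coefficient on $z_1$ as known and normalize that coefficient to one.

Let $\tau\equiv1\{x\in\cX\}$, where $\cX$ is compact and convex with nonempty interior. The two-stage estimator $\hb$ is any maximizer over $b\in\Theta$ of $S_N(b,\hG)$, where
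\[
S_N(b,\gamma)\equiv\frac1N\sum_{i=1}^N\tau_i(2d_i-1)1\{z_{1i}+\widetilde z_i'b_1+\gamma(x_i)'b_2>0\}.
\]
Let $\hb_G$ maximize $S_N(b,G)$. We say that $\hb$ has the \emph{oracle property} if $N^{1/3}(\hb-\beta)$ has the same limit distribution as $N^{1/3}(\hb_G-\beta)$.

Write $\|\cdot\|$ for the Euclidean norm and $\|h\|_\infty\equiv\sup_{x\in\cX}\|h(x)\|$. For $\alpha>0$, let $\underline\alpha$ be the largest integer strictly below $\alpha$, and set
\[
\|h\|_\alpha\equiv\max_{|\ell|\le\underline\alpha}\|\partial^\ell h\|_\infty+\max_{|\ell|=\underline\alpha}\sup_{x\ne x'}\frac{\|\partial^\ell h(x)-\partial^\ell h(x')\|}{\|x-x'\|^{\alpha-\underline\alpha}}.
\]
Fix $\alpha$ and sequences $0<\eps_N\le L_N\le\infty$ with $\eps_N\to0$. A first stage is \emph{admissible} if
\begin{equation}\label{adm}
\|\hG-G\|_\infty=O_p(\eps_N),\qquad\|\hG-G\|_\alpha=O_p(L_N).
\end{equation}
Nothing is assumed about how $\hG$ depends on the sample. The case $L_N=\infty$ imposes no smoothness. Conditions C10 and C11 of CLS correspond to $\alpha>q$ and $L_N=\eps_N\le N^{-1/3}$.\footnote{Numbering refers to the December 2013 version of arXiv:1304.5747. We do not use Lemma 8 of that version, whose envelope omits the case in which exactly one of the two differenced terms vanishes. Theorem \ref{t1} below gives an independent proof of the oracle property stated there.} Define
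\[
\cH_N\equiv\{h:\cX\to R^p:\ \|h\|_\infty\le\eps_N,\ \|h\|_\alpha\le L_N\}.
\]
All functions and selections are understood to be measurable.

\section{Worst-Case Rate of Convergence and the Oracle Property}

Let $g(\cdot|v)$ be the density of $z_1$ given $v$. Let $\pi(z_1,v)\equiv P(d=1|z_1,v)$, with derivative $\pi_1$ in $z_1$.

\begin{assumption}\label{a1}\
\begin{itemize}
\item[\textbf{A1.}] $\Theta\subset R^m$ is compact with $\beta$ in its interior. The vector $\widetilde z$ is bounded and $\|G\|_\infty<\infty$.
\item[\textbf{A2.}] The functions $g(\cdot|v)$ and $\pi(\cdot,v)$ and their first two derivatives are bounded, uniformly in $v$.
\item[\textbf{A3.}] $V\equiv E[\tau\,\pi_1(-w'\beta,v)\,g(-w'\beta|v)\,ww']$ is positive definite.
\end{itemize}
\end{assumption}

\begin{assumption}\label{a2}\
\begin{itemize}
\item[\textbf{A4.}] $\|G\|_\alpha<\infty$, and some coordinate of $\beta_2$, say $\beta_{2,1}$, is nonzero.
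\item[\textbf{A5.}] On some cube $\mathcal Q\subset\cX$, the measure $\mu(\cdot)\equiv E[1\{x\in\cdot\}\,g(-w'\beta|v)]$ is at least a positive multiple of Lebesgue measure.
\item[\textbf{A6.}] $P(\tau=1,\ w't=0)=0$ for every $t=(t_1,t_2)$ with $t_2\neq0$.
\end{itemize}
\end{assumption}

Assumption \ref{a1} follows from the conditions of CLS. Assumption \ref{a2} is not needed for the upper bound. It says that expectations matter, that $x$ varies continuously among nearly indifferent agents, and that no nontrivial combination of expectations equals a linear function of $\widetilde z$ with positive probability. It allows $\widetilde z$ to contain an intercept and discrete regressors.

Define $K_N\equiv(L_N/\eps_N)^{q/\alpha}$, $n_N\equiv\max\{1,N\eps_N/K_N\}$ and
\begin{equation}\label{D}
\rho_N\equiv\eps_N+\sqrt{D_N},\quad D_N\equiv\eps_N\phi(n_N),\quad
\phi(n)\equiv\begin{cases}n^{-1/2},&\alpha>q,\\ n^{-1/2}(1+\log n)^{3/4},&\alpha=q,\\ n^{-\alpha/(\alpha+q)},&\alpha<q.\end{cases}
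\end{equation}
An error in $\cH_N$ can change the predicted choices of about $N\eps_N$ observations. It can vary freely across about $K_N$ cells, each holding about $n_N$ of them. The number $D_N$ measures the score that can be gained in this way.

\begin{theorem}[Upper Bound]\label{t1}
Let Assumption \ref{a1} hold. For every admissible first stage, $\hb-\beta=O_p(N^{-1/3}+\rho_N)$. If $\rho_N=o(N^{-1/3})$, then $\hb$ has the oracle property.
\end{theorem}

The term $\sqrt{D_N}$ is attained by a simple procedure. Take a nonrandom pilot function $G_N$ and a trial value $b^*$, and adjust the pilot to fit the observed choices at $b^*$:
\begin{equation}\label{tune}
\hG=G_N+\widehat h,\qquad\widehat h\in\arg\max\nolimits_{h\in\cH_N}S_N(b^*,G_N+h).
\end{equation}
Only observations with $\tau_i=1$ and $|z_{1i}+\widetilde z_i'b_1^*+G_N(x_i)'b_2^*|\le\eps_N\|b_2^*\|$ matter in this maximization, and we select $\widehat h$ as a function of those alone. Define
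\[
\Gamma_N\equiv E\sup\nolimits_{h\in\cH_N}[S_N(\beta,G+h)-S_N(\beta,G)].
\]
Let $\mathcal R_N$ be the set of all $b$ that maximize $S_N(\cdot,G+h)$ over $\Theta$ for some $h\in\cH_N$.

\begin{theorem}[Attainable Estimates]\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold, and suppose that $N^{-1/3}+\eps_N=o(\sqrt{D_N})$. Then $\Gamma_N\asymp D_N$, and the following hold.
\begin{itemize}
\item[(a)] Let $\|G_N-G\|_\infty=o(\sqrt{D_N})$ and $b^*=\beta+\sqrt{\Gamma_N}\,t$, where $t$ is fixed and $t'Vt<1$. With the first stage \eqref{tune}, $\hb_2=b_2^*+o_p(\sqrt{\Gamma_N})$, uniformly over the choice of maximizer.
\item[(b)] If also $K_N\le N\eps_N$ and $D_N\ge(\log N/N)^{2/3}$, then $\{(b_2-\beta_2)/\sqrt{\Gamma_N}:b\in\mathcal R_N\}$ converges in probability, in Hausdorff distance, to the ellipsoid $\{t_2:\ t=(t_1,t_2),\ t'Vt\le1\}$.
\end{itemize}
\end{theorem}

Thus the second stage returns the trial value, although $b^*_2-\beta_2$ can be of larger order than $N^{-1/3}$. By conditioning, the pilot may be estimated from an independent sample. The adjustment can be very small. With $q=1$, $\alpha=2$, $L_N=1$ and $\eps_N=N^{-1/2}$, an adjustment of parametric size and bounded curvature moves $\hb_2$ by order $N^{-5/16}$.

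We can now state the converse to Theorem \ref{t1}.

\begin{theorem}[Necessary and Sufficient Conditions]\label{t3}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{itemize}
\item[(a)] $\hb-\beta=O_p(N^{-1/3})$ for every admissible first stage if and only if $\rho_N=O(N^{-1/3})$.
\item[(b)] $\hb$ has the oracle property for every admissible first stage if and only if $\rho_N=o(N^{-1/3})$.
\item[(c)] If $N^{1/3}\rho_N\to\infty$, there is an admissible first stage such that $P(\hb_{2,1}-\beta_{2,1}\ge c_N\rho_N)\to1$ for every $c_N\to0$.
\end{itemize}
If some estimator $\widetilde G$ satisfies $P(\widetilde G-G\in A_0\cH_N)\to1$ for a constant $A_0$, all the counterexamples can be taken to be functions of $\widetilde G$ and the data alone.
\end{theorem}

The counterexample in the last statement is a specification search. Among functions close to $\widetilde G$ in both norms, it reports the one that gives the largest coefficient. These lower bounds concern the plug-in estimator and what \eqref{adm} can guarantee about it. They are not minimax bounds over all estimators of $\beta$.

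\section{Applications to Common First Stage Conditions}

Both corollaries follow by substitution into \eqref{D}.

\begin{corollary}\label{c1}
Let Assumptions \ref{a1} and \ref{a2} hold. In each case below, every admissible first stage gives the cube root rate if and only if $\eps_N=O(\eps_N^*)$, and the oracle property if and only if $\eps_N=o(\eps_N^*)$.
\[
\begin{array}{lll}
\hline
\text{Restriction}&\text{Order of the norm}&\eps_N^*\\\hline
L_N=\eps_N&\alpha>q&N^{-1/3}\\
&\alpha=q&N^{-1/3}(\log N)^{-3/2}\\
&\alpha<q&N^{-(2q-\alpha)/(3q)}\\
L_N=1&\alpha>2q&N^{-\alpha/(3\alpha-3q)}\\
&\alpha\le2q&N^{-2/3}\\
L_N=\infty&&N^{-2/3}\\\hline
\end{array}
\]
\end{corollary}

The first three rows show that neither the order of the norm nor the rate in the conditions of CLS can be relaxed on its own. The next two concern the familiar assumption that $\hG$ lies in a fixed H\"older ball and converges uniformly. Under that assumption, a uniform error of $o_p(N^{-1/3})$ is insufficient for every finite $\alpha$. Bounding up to $2q$ derivatives gives the same threshold as bounding none.

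Call $\hG$ \emph{rate optimal of order $s$} if it is admissible with $\alpha=s$, $L_N=1$ and $\eps_N=(\log N/N)^{s/(2s+q)}$. By interpolation, its error in $\|\cdot\|_a$ is then $O_p((\log N/N)^{(s-a)/(2s+q)})$ for all $0<a\le s$. It therefore has the rates of Stone (1982) for $G$ and its derivatives simultaneously. These rates meet the conditions of CLS for some $a>q$ exactly when $s>4q$.

\begin{corollary}\label{c2}
Let Assumptions \ref{a1} and \ref{a2} hold with $\alpha=s$. If $s>4q$, every first stage that is rate optimal of order $s$ gives the oracle property. If $s\le4q$, the worst-case rate of $\hb$ over these first stages is slower than $N^{-1/3}$ and equals
\[
\rho_N\asymp\begin{cases}N^{-s/(2s+2q)},&s<q,\\ N^{-1/4}(\log N)^{3/8},&s=q,\\ \eps_N^{3/4}(\log N)^{-1/4},&q<s\le4q.\end{cases}
\]
\end{corollary}

At $s=4q$ we have $\eps_N=(\log N/N)^{4/9}$ and $\rho_N\asymp N^{-1/3}(\log N)^{1/12}$.

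\section{First Stages That Do Not Use the Excluded Regressor}

To go below $s=4q$, one must use something about the first stage besides its rates. Regression estimators of $G$ use the choices $d_i$, so they are not independent of the second stage. They do not, however, use $z_{1i}$.

\begin{assumption}\label{a3}
Given $(v,d,y)$ with $x\in\cX$, the variable $z_1$ has a density that is bounded and Lipschitz, uniformly in $(v,d,y)$.
\end{assumption}

Under A2, this holds if $y$ is independent of $z_1$ given $(v,d)$ and $P(d=1|v)$ is bounded away from zero and one for $x\in\cX$.

\begin{theorem}[Oracle Property without Smoothness]\label{t4}
Let Assumptions \ref{a1} and \ref{a3} hold. Let $\hG$ be a function of $(v_i,d_i,y_i)_{i\le N}$ with $N^{-1}\sum_i\tau_i\|\hG(x_i)-G(x_i)\|=O_p(\eps_N)$. Then $\hb-\beta=O_p(N^{-1/3}+\eps_N)$. If $\eps_N=o(N^{-1/3})$, then $\hb$ has the oracle property.
\end{theorem}

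For rate optimal first stages of this kind, $s>q$ suffices. When $\beta_2\ne0$, the term $\eps_N$ cannot be removed, because multiplying $G$ by $1-\eps_N$ rescales the estimated coefficient.

The Monte Carlo designs of CLS have $q=1$ and satisfy Assumptions \ref{a1}--\ref{a3}. Their second-order kernel estimator does not use $z_1$ and has the usual uniform error $O_p(N^{-2/5}\sqrt{\log N})$ on the trimming interval. Theorem \ref{t4} therefore gives the oracle property that their simulations suggest. Its rate of convergence alone could not have explained this. By Corollary \ref{c2} with $s=2$, the same designs admit first stages with a smaller uniform error bound for which $\hb$ converges at the rate $N^{-3/10}(\log N)^{1/20}$.

\section{Conclusions}

Under regularity and nondegeneracy conditions, this paper has characterized the sup norm and H\"older norm rates that guarantee cube root convergence and the oracle property of two-stage maximum score estimation. The conditions of CLS lie on the boundary. Beyond it, tuning the first stage to the observed choices can determine the estimate. Our analysis requires a regressor that varies continuously given $x$. Games in which beliefs depend on all covariates have no such regressor and are left for future work.

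\appendix

\section{Maximal Inequalities}

We often drop the subscript $N$. Constants in $\lesssim$ do not depend on $N$, $\eps$, $L$ or $\delta$. Let $B_\delta\equiv\{b:\|b-\beta\|\le\delta\}$, $\delta_0\equiv1+\mathrm{diam}\,\Theta$ and
\[
\psi(t)\equiv t+t^{1/4}N^{-1/2}+N^{-3/4}.
\]
The function $\phi$ is bounded, $\phi(nn')\le\phi(n)\phi(n')$, and $\sqrt t\,\phi(\max\{1,t\})$ is nondecreasing. Writing $D=D(N,\eps,L)$, it follows that for $A\ge1$ and $N'\le N$,
\begin{equation}\label{scale}
\sqrt A\,D\le D(N,A\eps,AL)\lesssim AD,\qquad\sqrt{N'}\,D(N',\eps,L)\le\sqrt N\,D.
\end{equation}

We use two classical entropy bounds. The unit ball of $\|\cdot\|_\alpha$ has sup norm $\eta$-entropy $O(\eta^{-q/\alpha})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). For $t>q/2$, the unit ball of the Sobolev space $H^t(R^q)$, restricted to $\cX$, has sup norm $\eta$-entropy $O(\eta^{-q/t})$ (Birman and Solomjak, 1967).

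\begin{lemma}\label{nets}
There are finite sets $T_j$, $j\ge0$, with $\log|T_j|\lesssim2^j$ and the following property. If $\|f\|_\alpha\le1$, then $a_j(f)\equiv2^{j\alpha/q}\min_{f'\in T_j}\|f-f'\|_\infty\lesssim1$. If $\alpha=q$, then also $\sum_ja_j(f)^2\lesssim1$.
\end{lemma}

\begin{proof}
It suffices to treat scalar $f$. For $\alpha\ne q$ this is the first entropy bound. Let $\alpha=q$. By the extension theorem for Lipschitz domains (Stein, 1970, Chapter VI), $f$ extends to $R^q$ with $\|f\|_{H^q}\lesssim1$. Let $\widehat f$ be the Fourier transform, put $\Lambda(\xi)\equiv(1+\|\xi\|^2)^{q/2}$, and define
\[
c_j^2\equiv\int\Lambda^2\min\{2^{-j}\Lambda,\,2^j/\Lambda\}^{1/2}|\widehat f|^2\,d\xi .
\]
Then $\sum_jc_j^2\lesssim1$. Split $f$ into its parts with frequencies $\Lambda\le2^j$ and $\Lambda>2^j$. The first has $H^{5q/4}$ norm at most $2^{j/4}c_j$. The second has $H^{3q/4}$ norm at most $2^{-j/4}c_j$. For each $c>0$, the second entropy bound thus gives a set of log-cardinality $\lesssim2^j$ that approximates every $f$ with $c_j\le c$ to within
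\[
c\,(2^{j/4}2^{-5j/4}+2^{-j/4}2^{-3j/4})=2c\,2^{-j}.
\]
Let $T_j$ be the union of these sets over the $O(2^j)$ relevant multiples $c$ of $2^{-j}$. Then $a_j(f)\le2(c_j+2^{-j})$.
\end{proof}

\begin{lemma}\label{chain}
Let $(z_i,\sigma_i)$, $i\in I$, be independent pairs, where $|I|\le N$, $|\sigma_i|\le1$ and the scalars $z_i$ have uniformly bounded densities. Let $x_i\in\cX$ and uniformly bounded $w_i\in R^m$ be nonrandom. Let $X(b,h)$ be
\[
\frac1N\sum_{i\in I}\sigma_i\big[1\{z_i+w_i'b+h(x_i)'b_2>0\}-1\{z_i+w_i'b>0\}\big]
\]
minus its mean. For $\eps\le\delta\le\delta_0$:
\begin{itemize}
\item[(a)] $E\sup_{b\in B_\delta,h\in\cH}|X(b,h)|\lesssim\sqrt{|I|/N}\,D+(\eps\delta)^{1/4}N^{-1/2}+N^{-3/4}$.
\item[(b)] For any fixed $h$ with $N^{-1}\sum_{i\in I}\|h(x_i)\|\le\eps$, the same bound holds for $E\sup_{b\in B_\delta}|X(b,h)|$ without the term in $D$.
\end{itemize}
\end{lemma}

\begin{proof}
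It suffices to prove (a) without the factor $\sqrt{|I|/N}$. The factor follows by applying that result with $|I|$ in place of $N$ and using \eqref{scale}.

\emph{Approximations.} For $j\ge0$, approximate $b$ within $\delta8^{-j}$ by a point $b^j$ of a net in $B_\delta$ of log-cardinality $\lesssim j+1$. In (b), put $h^j=h$ and $J_0=0$. In (a) with $n=1$, put $h^j=0$ and $J_0=0$, so that $\|h-h^j\|_\infty\le\eps=D$.

In (a) with $n>1$, let $J_0$ be the least integer with $2^{J_0}\ge Kn^{q/(\alpha+q)}$. For $j\le J_0$, take the point of $LT_j$ nearest to $h$ and project its values on the ball of radius $\eps$. This gives $h^j$ with $\|h^j\|_\infty\le\eps$ and
\[
\|h-h^j\|_\infty\le a_j\,\eps\,(K2^{-j})^{\alpha/q},\qquad a_j\equiv a_j(h/L).
\]
Put $h^j=h^{J_0}$ for $j>J_0$. Since $K/N=\eps/n$,
\begin{equation}\label{last}
\|h-h^{J_0}\|_\infty+2^{J_0}/N\lesssim\eps n^{-\alpha/(\alpha+q)}\le D.
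\end{equation}
In all cases, let $J$ be the least integer with $J\ge J_0$ and $2^J\ge N^{1/4}$. Start the chain at $(b^{-1},h^{-1})=(\beta,0)$, where $X$ vanishes.

\emph{Links.} The difference $X(b^j,h^j)-X(b^{j-1},h^{j-1})$ is a sum of independent centered terms bounded by $4/N$. Its variance is $\lesssim\nu_j/N$, where $\nu_j\equiv\min\{\eps,\ \delta8^{-j}+\|h^j-h^{j-1}\|_\infty\}$. There are at most $\exp(C2^j)$ such differences. By Bernstein's inequality, for $t\ge1$ and outside an event of probability $Ce^{-t}$, all of them at all levels are $\lesssim t(\sqrt{2^j\nu_j/N}+2^j/N)$.

\emph{Remainder.} Replacing $(b,h)$ by $(b^J,h^J)$ moves both indices of observation $i$ by at most a number $\eta_i$ that does not depend on $(b,h)$. We can take $\bar\eta\equiv N^{-1}\sum_i\eta_i\lesssim\delta8^{-J}+\sup_h\|h-h^J\|_\infty$. Let $W$ be $1/N$ times the number of $i$ for which one of the two indices at $(b^J,h^J)$ lies in $[-\eta_i,\eta_i]$. Then $|X(b,h)-X(b^J,h^J)|\le2(W+EW)$ and $EW\lesssim\bar\eta$. Bernstein's inequality and a union bound make this $\lesssim t(\bar\eta+2^J/N)$ for all $(b,h)$, outside an event of probability $Ce^{-t}$.

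\emph{Summation.} By \eqref{last}, $\bar\eta+2^J/N\lesssim N^{-3/4}+D$, and $D$ is absent in (b). Bounding a minimum by a geometric mean gives
\[
\sum_j\sqrt{2^j\min\{\eps,\delta8^{-j}\}/N}\lesssim(\eps\delta)^{1/4}N^{-1/2}.
\]
In (a) with $n>1$, the changes in $h^j$ contribute in addition at most a constant times
\[
\eps n^{-1/2}\Big[1+\sum_{K<2^j\le2^{J_0}}(a_j+a_{j-1})^{1/2}(2^j/K)^{(1-\alpha/q)/2}\Big].
\]
The bracket is $O(1)$ for $\alpha>q$ and $O(n^{(q-\alpha)/(2\alpha+2q)})$ for $\alpha<q$. For $\alpha=q$ the sum has $O(1+\log n)$ terms, so H\"older's inequality and $\sum a_j^2\lesssim1$ bound it by $C(1+\log n)^{3/4}$. The contribution is $\lesssim D$ in each case. Integrating over $t$ completes the proof.
\end{proof}

In the model, let $\sigma_i\equiv2d_i-1$. Given a nonrandom $G_N$, let
\[
\Delta(b,h)\equiv S_N(b,G_N+h)-S_N(b,G_N),
\]
and let $\Delta^{\cA}(b,h)$ be the part of this sum that comes from observations with $v_i\in\cA$.

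\begin{lemma}\label{pert}
Let Assumption \ref{a1} hold and $\max\{\eps,\|G_N-G\|_\infty\}\le\delta\le\delta_0$. Then
\[
E\sup\nolimits_{b\in B_\delta,h\in\cH}|\Delta^{\cA}(b,h)|\lesssim\sqrt{P(v\in\cA)}\,D+\psi(\eps\delta).
\]
For a single nonrandom $h$ with $\|h\|_\infty\le\eps$, the term in $D$ can be omitted.
\end{lemma}

\begin{proof}
By \eqref{model}, $(2\pi-1)(z_1+w'\beta)\ge0$. Hence A2 gives $|2\pi-1|\lesssim|z_1+w'\beta|$. Given $v_i$, the mean of the $i$th summand is, up to sign, the integral of $(2\pi-1)g$ over an interval of length $\lesssim\eps$ within distance $\lesssim\delta$ of $-w_i'\beta$. It is therefore $O(\eps\delta)$. Apply Lemma \ref{chain}, conditionally on $(v_i)$, to the centered sum.
\end{proof}

\section{Proofs of the Upper Bounds}

Let $S(b)\equiv ES_N(b,G)$. By A1 and A2,
\begin{equation}\label{quad}
S(\beta)-S(b)=E\Big[\tau\int_{-w'\beta}^{-w'b}(2\pi-1)g\,dz_1\Big]=(b-\beta)'V(b-\beta)+O(\|b-\beta\|^3).
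\end{equation}
The left side is nondecreasing along rays from $\beta$. By A3 it is therefore $\gtrsim\|b-\beta\|^2$ on $B_{\delta_0}$. For $b\in B_\delta$, the summands of $S_N(b,G)-S_N(\beta,G)$ form a VC class with envelope $\tau1\{|z_1+w'\beta|\le C\delta\}$. Theorem 2.14.1 of van der Vaart and Wellner (1996) gives
\begin{equation}\label{vc}
E\sup\nolimits_{b\in B_\delta}|S_N(b,G)-S_N(\beta,G)-S(b)+S(\beta)|\lesssim\sqrt{\delta/N}.
\end{equation}
These summands are bounded and Lipschitz in $b$ in $L_1$. Their limiting increment variance, $E[\tau g(-w'\beta|v)|w'(t-t')|]$, is positive for $t\ne t'$. Theorem 1.1 of Kim and Pollard (1990) thus applies. It gives a random vector $Z$ such that $N^{1/3}(b_N-\beta)\to_dZ$ for every consistent $b_N$ that maximizes $S_N(\cdot,G)$ over $\Theta$ up to $o_p(N^{-2/3})$.

\begin{lemma}\label{peel}
Let Assumption \ref{a1} hold. Suppose that a family of random functions $F$ satisfies
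\[
E\sup\nolimits_F\sup\nolimits_{b\in B_\delta}|F(b)-F(\beta)|\lesssim\psi(\varrho_N\delta)\quad\text{for }\varrho_N\le\delta\le\delta_0 .
\]
Then, uniformly in $F$, all maximizers of $S_N(\cdot,G)+F$ over a subset of $B_{\delta_0}$ containing $\beta$ are within $O_p(N^{-1/3}+\varrho_N)$ of $\beta$. If $\varrho_N=o(N^{-1/3})$, maximizers over $\Theta$ have the oracle property.
\end{lemma}

\begin{proof}
Let $\delta\ge N^{-1/3}+\varrho_N$. By \eqref{quad}, \eqref{vc} and Markov's inequality, the probability that some maximizer lies in $B_\delta\setminus B_{\delta/2}$ is
\[
\lesssim\delta^{-2}\big[\sqrt{\delta/N}+\psi(\varrho_N\delta)\big]\lesssim(N^{-1/3}+\varrho_N)/\delta.
\]
Summing over $\delta=\delta_02^{-j}\ge M(N^{-1/3}+\varrho_N)$ gives $O(1/M)$, which proves the rate. If $\varrho_N=o(N^{-1/3})$, then $\psi(\varrho_NMN^{-1/3})=o(N^{-2/3})$ for each $M$. Comparing a maximizer with $\hb_G$ shows that it maximizes $S_N(\cdot,G)$ up to $o_p(N^{-2/3})$.
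\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
For large $A$, the probability that $\hG-G\in A\cH_N$ is close to one for all large $N$. Replace $\hG$ by $G$ off this event. By \eqref{scale} we may then assume that $\hG-G\in\cH_N$. For $\delta\ge\rho_N$ we have $D\le\rho_N\delta$ and $\eps\le\rho_N$. Lemma \ref{pert} with $G_N=G$ therefore verifies the condition of Lemma \ref{peel} with $\varrho_N=\rho_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
As above, we may assume that the mean absolute error is at most $A\eps_N$. Condition on $(v_i,d_i,y_i)_{i\le N}$. Then $\hG$ and the $\sigma_i$ are fixed, and the $z_{1i}$ with $\tau_i=1$ are independent with bounded Lipschitz densities $g_i$. Let $F(b)\equiv S_N(b,\hG)-S_N(b,G)$ and $\widehat w_i\equiv(\widetilde z_i,\hG(x_i))$. The conditional mean of $F$ has gradient
\[
\frac1N\sum_i\tau_i\sigma_i\big[g_i(-\widehat w_i'b)\widehat w_i-g_i(-w_i'b)w_i\big],
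\]
whose norm is $\lesssim N^{-1}\sum_i\tau_i\|\widehat w_i-w_i\|\le A\eps_N$. Lemma \ref{chain}(b) bounds the centered part of $F$. Hence Lemma \ref{peel} applies with $\varrho_N=A\eps_N$.
\end{proof}

\section{Lemma on the Score Gained by Tuning}

Let $\mathcal F$ be the class of scalar functions with $\|f\|_\infty\le\eps$ and $\|f\|_\alpha\le L$. For points $(u_i,x_i,\sigma_i)\in R\times\cX\times\{-1,1\}$, define
\begin{equation}\label{Y}
Y\equiv\sup_{f\in\mathcal F}\frac1N\sum_i\sigma_i\big[1\{u_i+f(x_i)>0\}-1\{u_i>0\}\big].
\end{equation}
Only points in the \emph{window} $|u_i|\le\eps$ contribute. Deleting one of them changes $Y$ by at most $1/N$.

\begin{lemma}\label{gain}
Let $N\eps\ge1$. Take $N$ i.i.d.\ points, where $\sigma_i$ is a fair sign independent of the location $(u_i,x_i)$. Suppose that the law of the location is at least a fixed positive multiple of Lebesgue measure on $[-\eps,\eps]\times\mathcal Q$. Then $EY\gtrsim D$.
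\end{lemma}

\begin{proof}
If $K>N\eps$, decrease $L$ until $K=N\eps$, which leaves $D$ unchanged. So assume $n=N\eps/K$.

\emph{Construction.} Put $k=\lceil K^{1/q}\rceil$ if $\alpha\ge q$, and $k=\lceil K^{1/q}n^{1/(\alpha+q)}\rceil$ otherwise. Put $J=1$ if $\alpha\neq q$, and $J=1+\lfloor\log n/(4q\log4)\rfloor$ if $\alpha=q$. For $0\le j<J$ and a small constant $a>0$, let
\[
k_j\equiv4^jk,\qquad\theta_j\equiv aJ^{-1/2}Lk_j^{-\alpha}.
\]
At level $j$, divide $\mathcal Q$ into $k_j^q$ congruent cubes $Q$. Let $\chi_Q$ be rescaled copies of one smooth function with values in $[0,1]$, supported inside $Q$ and equal to one on the concentric cube $Q^\circ$ of half the side length.

Start with $f_{-1}=0$. A cube of level $j$ is \emph{active} if all derivatives of $f_{j-1}$ of order $q$ at its center are at most $C_1aL$ in absolute value. For an active cube, let
\[
I_Q\equiv\{i:x_i\in Q^\circ,\ |u_i+f_{j-1}(x_i)|\le\theta_j/2\},
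\]
and let $\xi_Q$ be the sign of $\sum_{i\in I_Q}\sigma_i$, with ties settled by a fair coin. Put $f_j\equiv f_{j-1}+\theta_j\sum_{Q\text{ active}}\xi_Q\chi_Q$ and $f\equiv f_{J-1}$.

\emph{The function $f$ belongs to $\mathcal F$.} We have $\|f\|_\infty\le\sum_j\theta_j\le4a\eps/3$. If $J=1$, then $\|f\|_\alpha\lesssim\theta_0k^\alpha=aL$. Let $\alpha=q$. Derivatives of order less than $q$ are $\lesssim\sum_j\theta_jk_j^{q-1}\lesssim aL$. On a cube of level $j$, a derivative of $f_{j-1}$ of order $q$ oscillates by $\lesssim\sum_{l<j}\theta_lk_l^{q+1}/k_j\lesssim aL$. So the corresponding derivative of $f_j$ is at most $(C_1+C)aL$ on active cubes, and it is unchanged on the others. By induction this bound holds everywhere. Hence $f\in\mathcal F$ once $a$ is small, given $C_1$.

\emph{No sign is used twice.} When $J>1$, we have $\theta_{j+1}\le\theta_j/4$. If $i\in I_Q$ at level $j$, then for every $l\ge j$,
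\[
\xi_Q\,(u_i+f_l(x_i))\ge\theta_j/2-\theta_j/3=\theta_j/6.
\]
This exceeds half of every later amplitude. So $i$ belongs to no later set $I_{Q'}$, and $u_i+f(x_i)$ has sign $\xi_Q$. Given the locations and the earlier levels, the $\xi_Q$ of a level are therefore independent fair signs. In particular, the sequence $(f_j)$ is independent of the locations. Signs that are never used remain fair given the whole construction and contribute zero on average. Thus
\begin{equation}\label{sum}
N\,EY\ge\tfrac12\,E\sum_j\sum_{Q\text{ active}}\Big|\sum_{i\in I_Q}\sigma_i\Big|\gtrsim E\sum_j\sum_{Q\text{ active}}\sqrt{|I_Q|}.
\end{equation}

\emph{Counting.} All cubes of level zero are active. For $\alpha=q$, a derivative of $f_j$ of order $q$ at a fixed point is a martingale in $j$ with increments $\lesssim aLJ^{-1/2}$. By Chebyshev's inequality we can choose $C_1$, independently of $a$, so that each cube is active with probability at least $1/2$.

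Given $f_{j-1}$, the count $|I_Q|$ is binomial with mean $\lambda\gtrsim N\theta_jk_j^{-q}$. This lower bound is of order $n$ for $\alpha>q$, of order one for $\alpha<q$, and $\gtrsim\sqrt{n/J}$ for $\alpha=q$. So $\lambda\gtrsim1$, and H\"older's inequality gives $E(\sqrt{|I_Q|}\,|f_{j-1})\ge\lambda/\sqrt{1+\lambda}\gtrsim\sqrt\lambda$. The right side of \eqref{sum} is therefore
\[
\gtrsim\sum_{j<J}\sqrt{N\theta_jk_j^q}\asymp\sqrt{N\eps K}\times\begin{cases}1,&\alpha>q,\\J^{3/4},&\alpha=q,\\n^{(q-\alpha)/(2\alpha+2q)},&\alpha<q,\end{cases}
\]
which is of order $ND$.
\end{proof}

\section{Proofs of Theorems \ref{t2} and \ref{t3}}

We use the following concentration bound. Suppose that a function $W$ of $N$ independent observations depends only on those in a set of probability at most $\eta$, and changes by at most $2/N$ when one of them is deleted. Its Doob martingale has increments bounded by $4/N$ and conditional variances at most $4\eta/N^2$. Bernstein's inequality for martingales (Freedman, 1975) gives
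\begin{equation}\label{conc}
P(|W-EW|>t)\le2\exp\{-cNt^2/(\eta+t)\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t2}]
Write $r\equiv\sqrt D$ and fix a large $M$. Constants in $O(\cdot)$ may depend on $M$. By hypothesis, $\eps r=o(D)$, $\sqrt{r/N}=o(D)$, $N\eps\to\infty$, and $\psi(t_N)=o(D)$ whenever $t_N=o(D)$. In part (b), take $G_N=G$.

\emph{Step 1: localization.} Apply Lemma \ref{pert} to $\Delta$, and also with center $G$ to the single function $G_N-G$. By Lemma \ref{peel}, all maximizers of $S_N(\cdot,G_N+h)$, $h\in\cH$, are within $O_p(r)$ of $\beta$. It therefore suffices to consider maximizers in $B_{Mr}$. By Lemma \ref{pert}, \eqref{quad} and \eqref{vc}, uniformly in $b\in B_{Mr}$ and $h\in\cH$,
\begin{equation}\label{exp}
S_N(b,G_N+h)-S_N(\beta,G)=-(b-\beta)'V(b-\beta)+\Delta(b,h)+o_p(D).
\end{equation}
Only observations with $|z_{1i}+w_i'\beta|=O(r)$ enter $\Delta$. Lemma \ref{pert} and \eqref{conc} thus show that, for each fixed set $\cA$,
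\begin{equation}\label{small}
\sup\nolimits_{b\in B_{Mr},h\in\cH}|\Delta^{\cA}(b,h)|\le C\sqrt{P(v\in\cA)}\,D+o_p(D).
\end{equation}

\emph{Step 2: the height of the peak.} Put $u_i(b)\equiv(z_{1i}+\widetilde z_i'b_1+G_N(x_i)'b_2)/\|b_2\|$. Since $\{h'b_2/\|b_2\|:h\in\cH\}=\mathcal F$, the variable $Y(b)\equiv\sup_h\Delta(b,h)$ is the functional \eqref{Y} of the points $(u_i(b),x_i,\sigma_i)$ with $\tau_i=1$. For $0\le\zeta\le\eps$, define $Y_\zeta(b)$ in the same way from the points $(u_i(b)+\sigma_i\zeta,x_i,\sigma_i)$.

By A2, given $v$, the density of $(u(b)+\sigma\zeta,\sigma)$ on the window is $\frac12\|\beta_2\|g(-w'\beta|v)+O(r)$, uniformly in $b\in B_{Mr}$ and $\zeta$. Restricted to the window, the law of a point is therefore within $O(\eps r)$ in total variation of $\|\beta_2\|\,du\,\mu(dx)$ with an independent fair sign. Let $\Gamma^0$ be the mean of \eqref{Y} under this last law. Coupling the points one by one gives $EY_\zeta(b)=\Gamma^0+O(\eps r)$. The case $G_N=G$, $b=\beta$, $\zeta=0$ gives $\Gamma_N=\Gamma^0+O(\eps r)$. Hence, uniformly,
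\begin{equation}\label{mean}
EY_\zeta(b)=\Gamma_N+o(D).
\end{equation}
Lemma \ref{gain} and A5 give $\Gamma^0\gtrsim D$, and Lemma \ref{pert} gives $\Gamma_N\lesssim D$. So $\Gamma_N\asymp D$. By \eqref{conc},
\begin{equation}\label{peak}
\Delta(b^*,\widehat h)=Y(b^*)=\Gamma_N+o_p(D).
\end{equation}

\emph{Step 3: the peak is narrow.} Fix $\theta>0$ and let $\mathcal B\equiv\{b\in B_{Mr}:\|b_2-b_2^*\|\ge\theta r\}$. We claim that
\begin{equation}\label{narrow}
\sup\nolimits_{b\in\mathcal B}|\Delta(b,\widehat h)|=o_p(D).
\end{equation}
For $b\in\mathcal B$, the vector $e=(b-b^*)/r$ lies in the compact set $\{\|e\|\le2M,\ \|e_2\|\ge\theta\}$. Fix $\kappa>0$. By A6, for each such $e$ there is $\eta_e>0$ such that $\{v:x\in\cX,\ |w'e|\le2\eta_e\}$ has probability at most $\kappa$. For $x\in\cX$ and $v$ outside that set, $|w'\widetilde e|\ge\eta_e$ for all $\widetilde e$ near $e$. By compactness, there are $\eta>0$ and finitely many fixed sets $\cA_l$, each of probability at most $\kappa$, with the following property. For each $b\in\mathcal B$ there is $l$ such that $|w'(b-b^*)|\ge\eta r$ whenever $x\in\cX$ and $v\notin\cA_l$.

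For this $l$, split $\Delta(b,\widehat h)$ into three parts. Observations with $v_i\in\cA_l$ contribute at most $C\sqrt\kappa D+o_p(D)$, by \eqref{small}. Observations with $v_i\notin\cA_l$ and $|u_i(b^*)|\le\eps$ contribute nothing for large $N$, because $|u_i(b)|\gtrsim\eta r$ and $\eps=o(r)$.

For the remaining observations, condition on all $v_i$, on the set $\{i:\tau_i=1,\ |u_i(b^*)|\le\eps\}$, and on the observations in that set. Then $\widehat h$ is fixed. The other pairs $(z_{1i},d_i)$ are independent, with densities at most twice the original ones for large $N$. The proof of Lemma \ref{pert} for a single function applies. It bounds the expected supremum of their contribution over $B_{Mr}$ by $C\psi(\eps Mr)=o(D)$. As there are finitely many $l$ and $\kappa$ is arbitrary, \eqref{narrow} follows.

By \eqref{peak}, the left side of \eqref{exp} at $(b^*,\widehat h)$ is $(1-t'Vt)\Gamma_N+o_p(D)$. By \eqref{narrow}, it is at most $o_p(D)$ on $\mathcal B$. So with probability approaching one no maximizer lies in $\mathcal B$. This proves (a).

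\emph{Step 4: no peak is higher.} Assume now the conditions of (b). Put $\zeta=\eps r$ and take a net of $B_{Mr}$ of mesh $c\zeta$. It has $O(N^m)$ points. Let $b$ be the net point nearest to $\widetilde b$. For small $c$, we have $|u_i(\widetilde b)-u_i(b)|\le\zeta$ whenever either number lies in $[-1,1]$. Since $\sigma_i1\{u+f(x_i)>0\}$ is nondecreasing in $\sigma_iu$,
\[
Y(\widetilde b)\le Y_\zeta(b)+N^{-1}\#\{i:\tau_i=1,\ |u_i(b)|\le\zeta\}.
\]
By \eqref{mean}, the right side has mean $\Gamma_N+o(D)$. It satisfies \eqref{conc} with $\eta\lesssim\eps$. Also $D\lesssim\eps$, and $ND^2/\eps=Nr^3(r/\eps)$ is of larger order than $\log N$. A union bound gives
\begin{equation}\label{top}
\sup\nolimits_{b\in B_{Mr},h\in\cH}\Delta(b,h)\le\Gamma_N+o_p(D).
\end{equation}

\emph{Step 5: the criterion cannot be lowered everywhere near $\beta$.} Fix $\kappa>0$ and an integer $R$. Put $b^l\equiv(\beta_1,(1+l\sqrt{\eps r})\beta_2)$ for $l=1,\dots,R$, so that $b^l-\beta=o(r)$. By A6, choose $\eta>0$ such that $\cA\equiv\{v:x\in\cX,\ |G(x)'\beta_2|\le\eta\}$ has probability at most $\kappa$. Consider observations with $\tau_i=1$ and $v_i\notin\cA$. For large $N$, the $R$ windows $|u_i(b^l)|\le\eps$ are disjoint.

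Set $z_i^\circ\equiv R\|\beta_2\|u_i(b^l)$ if $i$ is in window $l$, and draw $z_i^\circ$ uniformly from $[1,2]$ if it is in none. Given $v_i$, the density of $z_i^\circ$ has a bound that does not depend on $R$. Summing over these observations, for large $N$,
\[
\sum_{l=1}^R\Delta^{\cA^c}(b^l,h)=\frac1N\sum_i\sigma_i\big[1\{z_i^\circ+Rh(x_i)'\beta_2>0\}-1\{z_i^\circ>0\}\big].
\]
The conditional mean is $O(R\eps r)$. By Lemma \ref{chain}(a), with $w_i=0$ and the class $R\cH$, the expected supremum of the absolute value is $\lesssim D(N,R\eps,RL)+o(D)$. Because $K\le N\eps$, we have $D(N,R\eps,RL)=R\eps\phi(Rn)\le R\phi(R)D$. Together with Lemma \ref{pert}, this gives
\[
E\sup_{h\in\cH}\Big|\frac1R\sum_{l=1}^R\Delta(b^l,h)\Big|\lesssim(\phi(R)+\sqrt\kappa)D+o(D).
\]
A maximum is at least an average, and $\phi(R)+\sqrt\kappa$ can be made arbitrarily small. So the maximum over $b$ of the left side of \eqref{exp} is at least $-o_p(D)$, uniformly in $h$.

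With \eqref{top}, this shows that $(b-\beta)'V(b-\beta)\le\Gamma_N+o_p(D)$ uniformly over $b\in\mathcal R_N$. That is one half of the Hausdorff convergence. The other half follows from (a), applied to a finite net of $\{t:t'Vt<1\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Sufficiency in (a) and (b) is Theorem \ref{t1}. Let $\underline b(\gamma)$ be the infimum of $b_{2,1}$ over the maximizers of $S_N(\cdot,\gamma)$, and put
\[
U_N(A)\equiv\sup\nolimits_{h\in A\cH_N}\underline b(G+h)-\beta_{2,1}.
\]
We first show that, along any sequence with $\eps_N\to0$ and $N^{1/3}\rho_N\to\infty$,
\begin{equation}\label{U}
P(U_N(1)\ge c_N\rho_N)\to1\quad\text{for every }c_N\to0.
\end{equation}
By passing to subsequences, we may assume that either $\eps_N=o(\sqrt{D_N})$ or $\eps_N\gtrsim\rho_N$. In the first case, apply Theorem \ref{t2}(a) with $G_N=G$ and $t_{2,1}>0$.

In the second case, take $h=-\lambda G\in\cH_N$, where $\lambda=\mathrm{sgn}(\beta_{2,1})\eps_N/\|G\|_\alpha$. If $b$ maximizes $S_N(\cdot,G+h)$, then $(b_1,(1-\lambda)b_2)$ maximizes $S_N(\cdot,G)$ over the corresponding image of $\Theta$. For large $N$ that image contains $\beta$ and lies in $B_{\delta_0}$. Lemma \ref{peel} with $F=0$ gives $b_{2,1}-\beta_{2,1}=\lambda\beta_{2,1}/(1-\lambda)+O_p(N^{-1/3})$. This proves \eqref{U}.

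Let $\widetilde G$ be the estimator in the last statement of the theorem, or take $\widetilde G=G$ and $A_0=1$ if none is given. For $A\ge\max\{1,A_0\}$, let $\hG$ maximize $\underline b(\gamma)$, to within $1/N$, over $\gamma\in\widetilde G+2A\cH_N$. With probability approaching one, this set contains $G+A\cH_N$ and is contained in $G+3A\cH_N$. So $\hG$ is admissible, and with probability approaching one
\begin{equation}\label{search}
\hb_{2,1}-\beta_{2,1}\ge U_N(A)-1/N.
\end{equation}
With \eqref{U}, this proves (c). Applied along a subsequence, it also proves necessity in (a).

For necessity in (b), suppose that $N^{1/3}\rho_N\ge c>0$ for infinitely many $N$. Choose $M>0$ with $P(Z_{2,1}\ge M-1)<1/2$. We claim that for some $A\ge\max\{1,A_0\}$,
\[
\limsup\nolimits_NP(U_N(A)\ge MN^{-1/3})\ge1/2.
\]
If not, we can choose increasing sample sizes $N_A$, indexed by large integers $A$, at which this probability is below $1/2$, $N_A^{1/3}\rho_{N_A}\ge c$ and $A\eps_{N_A}\le1/A$. By \eqref{scale}, replacing $(\eps,L)$ by $(A\eps,AL)$ multiplies $\rho$ by at least $A^{1/4}$. Thus \eqref{U} applies to the classes $A\cH_{N_A}$ and shows that the probability tends to one, a contradiction. For the value of $A$ in the claim, \eqref{search} and the portmanteau theorem rule out $N^{1/3}(\hb-\beta)\to_dZ$.
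\end{proof}

\end{document}
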